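\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\T{\mathrm{\scriptscriptstyle T}}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Rk}{\mathbf R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks
\title{Bayes-optimal data integration with unequal designs\\ and a self-decomposable prior spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes integration of many regressions reduces to singular value shrinkage when all sources share a design. The reduction fails once sample sizes or missing responses differ across sources. We study $n$ Gaussian regressions with known error variances and $p\asymp n$ predictors. The coefficient vectors are normal with an unknown covariance that has uniformly random eigenvectors and a bounded spectrum. We assume that the limiting spectrum is freely self-decomposable, as it is for inverse Wishart matrices and for factor models with exponentially or polynomially decaying strengths. We prove that polynomials of bounded degree in the data come arbitrarily close to the Bayes risk, uniformly over all designs with bounded information. The designs need no randomness, balance or rank condition, and the posterior need not be log-concave. It follows that an estimator which is not given the spectrum attains the Bayes prediction risk, to any fixed accuracy, in polynomial time. When the sources differ only through finitely many noise levels, a closed-form shrinkage estimator matches the best rotation equivariant estimator in the same sense, whatever the eigenvectors.
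\end{abstract}

\section{Introduction}
Multi-tissue studies regress the expression of a gene on the same genetic markers in many tissues. The tissues are rarely measured on the same people. In the Genotype-Tissue Expression project, each donor contributes only some tissues, so each regression has its own sample size and its own design matrix. A method for borrowing strength has to cope with this imbalance, and one would like to know that it loses nothing against a full Bayes analysis.

The balanced case is well understood. Following \citet{EM72,EM76}, \citet{CX} give the coefficient vectors a common normal prior and estimate its covariance by the eigenvalue shrinkage of \citet{LP} and \citet{LW}. They prove asymptotic optimality within a class of linear shrinkage rules when all sources have one design and the prior is scaled by that design. The model then becomes a matrix observed in white noise. For rotation invariant signals in such noise, singular value shrinkage is optimal among all estimators; see \citet{BABP} and \citet{TEKMZ}. \citet{Sem} recovered the optimal denoiser from polynomials of low degree.

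With unequal designs there is no single matrix to diagonalize. Already with two sample sizes, the likelihood involves two sample covariance matrices that do not commute. \citet{XL} proposed an empirical Bayes regression for multi-tissue data, and \citet{HYFB} found the best weights for principal components under unequal noise when the rank is fixed. For signals of rank proportional to the dimension, the sharp results that we know rely on a reduction to white noise or on convexity. \citet{XMZK} computed the Bayes error for independent random measurements that behave like Gaussian ones. For identically distributed entrywise noise, \citet{HCMZY} conjectured the behaviour of an iterative method and left its optimality open; \citet{YD} proved their predictions for the first three steps. \citet{Jek} showed that conditional expectations in uniformly log-concave matrix models can be approximated by trace polynomials. None of these results applies to a general deterministic design.

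In this paper we remove all structure from the designs and place one shape condition on the prior. The limiting spectrum of the prior covariance must be freely self-decomposable in the sense of \citet{BNT}. Under this condition, and for designs with bounded information, Theorem \ref{thm:main} shows that the Bayes risk is attained up to $\epsilon$ by a polynomial in the data whose degree depends neither on the dimension nor on the design. In the terminology of \citet{SW}, there is no gap between the low-degree and the unrestricted mean squared error. We then construct estimators that achieve this without knowing the spectrum. Spectra that are not self-decomposable, including those of exactly low-rank covariances, are not covered.

Optimality in high dimensions is usually proved by computing the Bayes risk and matching it. No formula is available for general designs, and we do not derive one. Instead, self-decomposability lets us multiply the data by $\rho<1$ and add fresh randomness so that the model is nearly unchanged. We show that the posterior mean, averaged over this operation, is analytic in $\rho$ in the limit. Its Taylor coefficients at $\rho=0$ are polynomials in the data, and analytic continuation carries this property to $\rho$ near one. The operation is the Ornstein--Uhlenbeck type dynamics of \citet{SY}, and the continuation imitates the classical proof that star-shaped domains are Runge domains.

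Section \ref{sec:setup} describes the model. Section \ref{sec:poly} states the main theorem and its three ingredients, and Section \ref{sec:est} gives the estimators. All proofs are in the Supplementary Material.

\section{Data integration with unequal designs}\label{sec:setup}
For source $t=1,\dots,n$ we observe
\[
y^{(t)}=X_t\beta^{(t)}+\varepsilon^{(t)},\qquad \varepsilon^{(t)}\sim\mathrm N(0,\sigma_t^2\mathrm I),
\]
where $X_t$ is a fixed $N_t\times p$ matrix and $\sigma_t$ is known. We allow $N_t<p$. Let $B$ be the $n\times p$ matrix with rows $\beta^{(t)}$. Let $\A$ be the operator on $\mathbb R^{n\times p}$ that multiplies row $t$ by $X_t^\T X_t/\sigma_t^2$. By sufficiency, the experiment is equivalent to observing
\begin{equation}\label{eq:model}
Y=\A^{1/2}B+Z,
\end{equation}
where $Z$ is a standard Gaussian matrix independent of $B$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For random $n\times p$ matrices we put $\|U\|^2=(np)^{-1}\E|U|^2$, with inner product $\langle\cdot,\cdot\rangle$. The Bayes risk and its polynomial counterpart are
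\[
\Rk(\A)=\|B-\E(B\mid Y)\|^2,\qquad \Rk_D(\A)=\min_{\deg q\le D}\|B-q(Y)\|^2 ,
\]
where each entry of $q(Y)$ is a polynomial in the entries of $Y$. Every estimator $\widetilde B$, randomized or not, satisfies
\begin{equation}\label{eq:pyth}
\|\widetilde B-B\|^2=\Rk(\A)+\|\widetilde B-\E(B\mid Y)\|^2 .
\end{equation}
The same decomposition holds for the prediction risk $\|\A^{1/2}(\widetilde B-B)\|^2$.

\begin{assumption}[Dimension and designs]\label{as:dim}
We have $p/n\to c\in(0,\infty)$. A design is any symmetric operator on $\mathbb R^{n\times p}$ with $0\preceq\A\preceq\bar a$, where $\bar a$ is fixed.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
Given $\Omega$, the rows of $B$ are independent $\mathrm N(0,\Omega)$. Here $\Omega=O\Lambda O^\T$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic, diagonal and bounded uniformly in $n$. The spectral distribution of $\Lambda$ converges weakly to $H$.
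\end{assumption}

Recall that the $R$-transform of $H$ is defined near zero by $\int\{u^{-1}+R_H(u)-x\}^{-1}dH(x)=u$. It is additive for sums of independently rotated matrices. For every $\omega\ge0$ and every integrable $k\ge0$ vanishing outside some $[0,M]$, there is a compactly supported law on $[\omega,\infty)$ with
\begin{equation}\label{eq:R}
R_H(u)=\omega+\int_0^M\frac{k(x)}{1-xu}\,dx .
\end{equation}
It is a shifted limit of free compound Poisson laws. We call $(\omega,k)$ its parameters.

\begin{assumption}[Self-decomposability]\label{as:sd}
$H$ has the form \eqref{eq:R} with $k$ nonincreasing.
\end{assumption}

The point of this assumption is that, for $0\le r<1$,
\begin{equation}\label{eq:sd}
R_H(u)=rR_H(ru)+R_{H_r}(u),
\end{equation}
where $H_r$ has the nonnegative parameters $((1-r)\omega,\,k-k(\cdot/r))$ and $H_0=H$. Thus $r\Omega$ plus an independent covariance again has limiting spectrum $H$.

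\begin{example}
Let $p\Omega^{-1}$ be standard Wishart with $\lfloor\gamma p\rfloor$ degrees of freedom, $\gamma>1$. This is the conjugate hyperprior. Then $\omega=0$, $M=4/(\gamma-1)^2$ and $k(x)=(2\pi)^{-1}(\gamma-1)\sqrt{(M-x)/x}$.
\end{example}

\begin{example}
Let $\Omega=\omega\mathrm I+p^{-1}\sum_{j\ge1}\theta(j/p)x_jx_j^\T$, with independent standard normal $x_j$ and a positive, continuous, integrable, log-convex function $\theta$ on $[0,\infty)$. Then $k\circ\theta=-\theta/\theta'$, so $k$ is nonincreasing. This includes $\theta(x)=Me^{-x/\tau}$ and $\theta(x)=M(1+x/\tau)^{-\gamma}$, $\gamma>1$. Small $\tau$ and $\omega=0$ give an approximately low-rank $B$.
\end{example}

In both examples the assumptions hold almost surely given the eigenvalues of $\Omega$.

\begin{remark}
Assumption \ref{as:dim} does not require $\A$ to act row by row. It therefore covers errors with known correlations across sources. After reparametrization it also covers known scalings of the prior, such as the design scaling and the tissue similarity matrix considered by \citet{CX}. Their main model is the case $\A=\mathrm I$.
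\end{remark}

\section{Polynomial shrinkage}\label{sec:poly}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:dim}--\ref{as:sd}, for every $\epsilon>0$ there are $D<\infty$ and $s>0$, depending only on $(H,c,\bar a,\epsilon)$, such that for all large $n$,
\[
\Rk_D(\A)\le\Rk(\A+s)+\epsilon\le\Rk(\A)+\epsilon\qquad\text{for every design }\A .
\]
\end{theorem}

Here $\A+s$ is the experiment in which $\sqrt sB$ is also observed in independent standard noise. The polynomial thus competes with a Bayes rule that has somewhat more data.

The proof has three ingredients. Throughout, $Y_s=(\A+s)^{1/2}B+Z$, $m_s=\E(B\mid Y_s)$ and $e(s)=\Rk(\A+s)$. We regard $m_s$ as a function of $(B,Z)$. The first ingredient says that this function is stable under small changes of the signal. It is related to the perturbation argument of \citet{Mon} and to the Wasserstein continuity of entropy of \citet{PW}.

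\begin{lemma}\label{lem:stab}
Let $(B,\widetilde B)$ be any pair independent of $Z$, with $\|B\|,\|\widetilde B\|\le v$ and $\|B-\widetilde B\|\le\delta$, where $0<\delta\le1$. Define $\widetilde m_s$ and $\widetilde e$ from $\widetilde B$ and the same $Z$. There is $C=C(v,\bar a)$ such that, for $0<h\le s\le1$,
\[
\widetilde e(s)\le e(s-h)+C\delta/h,\qquad
\|m_s-\widetilde m_s\|^2\le C\{e(s-h)-e(s+2h)+\delta/h\}.
\]
\end{lemma}

Call a sequence of priors \emph{admissible} if $B$ is a sum of a fixed number of independent matrices satisfying Assumption \ref{as:prior}. Its law $H$ is then defined by adding their $R$-transforms. For $F=F(B,Z)$, let $F^{[j]}$ be the part of Hermite degree $j$ in $Z$, and let $F^{>D}=\sum_{j>D}F^{[j]}$. The second ingredient says that a statistic of low degree in the noise is nearly a polynomial in the data.

\begin{lemma}\label{lem:deg}
Let the prior be admissible. For each $D$ there is $C_D$, free of $n$ and of the design, with the following property. For $s\in[0,1]$ and every square integrable $F=f(Y_s)$, some polynomial $q$ of degree at most $D$ satisfies
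\[
\|F-q(Y_0)\|\le C_D\bigl(\|F^{>D}\|+\sqrt s\,\|F\|\bigr).
\]
\end{lemma}

The constant $C_D$ involves the bound on $\Lambda$. We regard that bound as part of the specification of $H$ in Theorem \ref{thm:main}.

Call an admissible prior \emph{regular} if it satisfies Assumption \ref{as:sd} with $\omega>0$, if one summand is a fixed positive multiple of a standard Gaussian matrix, and if either $k=0$ or $k(M-)>0$. Theorem \ref{thm:main} will be reduced to this case. Put $v^2=\int x\,dH$. For $\rho\in[0,1)$ and $r=\rho^2$, let
\[
B_\rho=\rho B+B',\qquad Z_\rho=\rho Z+\sqrt{1-r}\,Z' .
\]
Here $Z'$ is an independent copy of $Z$, and the independent matrix $B'$ satisfies Assumption \ref{as:prior} with limit $H_r$ and $\Lambda\succeq(1-r)\omega$. Let $B_\rho^*$ have the singular vectors of $B_\rho$ and, in the same order, the singular values of an independent copy of $B$. Then $B_\rho^*$ has the law of $B$. By \eqref{eq:sd},
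\begin{equation}\label{eq:close}
\|B_\rho^*-B_\rho\|\to0,\qquad\|B_\rho^*-B\|^2\to2(1-\rho)v^2 .
\end{equation}
Define the contraction $T_\rho F=\E\{F(B_\rho^*,Z_\rho)\mid B,Z\}$.

For an open set $\mathcal O\subset\C$ and a finitely supported complex measure $\alpha$ on it, let $\|\alpha\|_*$ be the supremum of $|\int\psi\,d\alpha|$ over holomorphic $\psi$ with $|\psi|\le1$ on $\mathcal O$. The third ingredient says that $\rho\mapsto T_\rho m_s$ behaves like a bounded holomorphic function.

\begin{proposition}\label{prop:an}
Let the prior be regular. There is a connected open set $\mathcal O$, depending only on $(H,c)$, with $[0,1)\subset\mathcal O\subset\{|\rho|<1\}$ and the following property. Consider a sequence of designs along which $e$ converges pointwise, and let $s\in(0,1)$ be a continuity point of the limit. For every finitely supported $\alpha$ on $[0,1)$ and every integer $d\ge-1$,
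\[
\limsup_n\Bigl\|\Bigl(\int T_\rho m_s\,d\alpha(\rho)\Bigr)^{>d}\Bigr\|\le v\,\|\rho^{d+1}\alpha\|_* .
\]
\end{proposition}

The operator $T_\rho$ does not involve the design. This is the source of the uniformity in Theorem \ref{thm:main}.

\section{Coefficient matrix estimation}\label{sec:est}
The polynomial in Theorem \ref{thm:main} depends on $\Lambda$. We remove this dependence by splitting the noise, as in \citet{RY}. Let $\eta=n^{-1/4}$.

\subsection{Unequal sample sizes}
Suppose that the Gram matrices of the sources are proportional and take $K$ values. After standardization, the least squares estimates in group $l$ form a matrix
\begin{equation}\label{eq:het}
\widehat B_l=B_l+\sqrt{\tau_l}\,Z_l,\qquad l=1,\dots,K .
\end{equation}
Here $K$ and the $\tau_l>0$ are fixed, and the group sizes are arbitrary. Draw standard Gaussian matrices $Z_l'$ and put
\[
V_l=\widehat B_l+\eta\sqrt{\tau_l}Z_l',\qquad W_l=\widehat B_l-\eta^{-1}\sqrt{\tau_l}Z_l',\qquad S_l=V_l^\T V_l/n .
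\]
Let block $l$ of $\overline B_D$ be the least squares projection of $W_l$ on
\begin{equation}\label{eq:span}
\operatorname{span}\{V_lS_{l_1}\cdots S_{l_j}:\ 2j+1\le D,\ 1\le l_i\le K\}.
\end{equation}
This is a linear shrinkage rule whose shrinkage matrix is a noncommutative polynomial in $S_1,\dots,S_K$. It needs a bounded number of matrix products and one regression of bounded size.

\begin{theorem}\label{thm:het}
In model \eqref{eq:het}, let $p/n\to c\in(0,\infty)$, and let the rows of $B$ be independent $\mathrm N(0,\Omega)$. Suppose that $\Omega$ is deterministic and bounded, with a limiting spectrum satisfying Assumption \ref{as:sd}. Then
\[
\lim_{D\to\infty}\limsup_n\Bigl\{\|\overline B_D-B\|^2-\inf_{\widetilde B}\|\widetilde B-B\|^2\Bigr\}=0 .
\]
The infimum is over all estimators with $\widetilde B(\widehat BO)=\widetilde B(\widehat B)O$ for every orthogonal $O$, including those that use the eigenvalues of $\Omega$.
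\end{theorem}

\subsection{General designs}
In model \eqref{eq:model}, put $V=(Y+\eta Z')/\sqrt{1+\eta^2}$ and $W=Y-\eta^{-1}Z'$. For each $\Lambda'$ in a polynomially long list of spectra, constructed in Section \ref{sec:pf4}, compute the best polynomial estimator $q_{\Lambda'}(V)$ of degree at most $D$. Let $\check B_D$ be the candidate that minimizes $|W-\A^{1/2}q_{\Lambda'}(V)|$.

\begin{theorem}\label{thm:eb}
The estimator $\check B_D$ uses only $(Y,\A,D)$, and for fixed $D$ it takes polynomially many arithmetic operations. Under Assumptions \ref{as:dim}--\ref{as:sd},
\[
\lim_{D\to\infty}\limsup_n\sup_{\A}\bigl\|\A^{1/2}\{\check B_D-\E(B\mid Y)\}\bigr\|=0 .
\]
Thus it attains the Bayes prediction risk uniformly over designs. It also attains $\Rk(\A)$ uniformly over designs with $\A\succeq\underline a$, for any fixed $\underline a>0$.
\end{theorem}

\section{Discussion}
For self-decomposable spectra, no pattern of sample sizes or missing responses with bounded information separates what can be computed from what a Bayes oracle achieves. The results are asymptotic and give no explicit bound on $D$. The estimator of Theorem \ref{thm:het} is simple to implement. That of Theorem \ref{thm:eb} has a running time whose exponent grows with $D$, and it mainly serves to show that efficient optimal estimation is possible.

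We have not settled the problem for general $H$. Self-decomposable laws are unimodal \citep{HT}, so spectra with several separated components are excluded. For those, we do not know whether Theorem \ref{thm:main} holds even with two noise levels.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of Lemma \ref{lem:stab}}
All mutual informations are divided by $np$. Let $\mathcal L=(\A+s)^{1/2}$, and put
\[
Y=\mathcal LB+Z,\qquad Y'=\mathcal L\widetilde B+\sqrt{1-\delta}\,Z+\sqrt\delta\,Z' .
\]
Given $(B,\widetilde B,Y)$, the matrix $Y'$ is normal with covariance $\delta\mathrm I$ and mean $\sqrt{1-\delta}\,Y+\mathcal L(\widetilde B-\sqrt{1-\delta}\,B)$. Comparison with $\mathrm N(\sqrt{1-\delta}\,Y,\delta\mathrm I)$ gives, for $s\le3$,
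\[
I(B,\widetilde B;Y'\mid Y)\le(2\delta)^{-1}\|\mathcal L(\widetilde B-\sqrt{1-\delta}\,B)\|^2\le C\delta .
\]
The two noises are exchangeable, so the bound also holds with $Y$ and $Y'$ interchanged. Hence $i(s)=I(B;Y)$ and $\widetilde i(s)=I(\widetilde B;Y')$ differ by at most $C\delta$. By the I-MMSE identity \citep{GSV}, their derivatives are the nonincreasing functions $e/2$ and $\widetilde e/2$. Integration over $[s-h,s]$ gives the first claim. In the same way $e(s+2h)\le\widetilde e(s+h)+C\delta/h$, so
\begin{equation}\label{eq:inc}
\widetilde e(s)-\widetilde e(s+h)\le e(s-h)-e(s+2h)+C\delta/h .
\end{equation}

Let $W=\sqrt hB+Z''$, with fresh noise. The I-MMSE identity and the chain rule give
\[
\tfrac h2e(s+h)\le I(B;W\mid Y)\le I(B;Y'\mid Y)+I(B;W\mid Y,Y')\le C\delta+\tfrac h2\|B-\E(B\mid Y,Y')\|^2 .
\]
Therefore $\|\E(B\mid Y,Y')-m_s\|^2\le e(s)-e(s+h)+C\delta/h$. Symmetrically,
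\[
\|\E(\widetilde B\mid Y,Y')-\E(\widetilde B\mid Y')\|^2\le\widetilde e(s)-\widetilde e(s+h)+C\delta/h .
\]
The two conditional means given $(Y,Y')$ differ by at most $\delta$. By \eqref{eq:inc}, $\|m_s-\E(\widetilde B\mid Y')\|^2$ satisfies the asserted bound. The same argument for the pair $(\widetilde B,\widetilde B)$ bounds $\|\widetilde m_s-\E(\widetilde B\mid Y')\|^2$. The triangle inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:deg}}
We first show that $B$ satisfies a Poincar\'e inequality with a constant free of $n$. Such constants add over independent summands, so take $B=G\Lambda^{1/2}O^\T$, with $G$ standard Gaussian and $\Lambda\preceq\bar\lambda$. We may take $O$ Haar on $SO(p)$. For smooth $\phi$, the Gaussian inequality gives $\E\operatorname{Var}(\phi(B)\mid O)\le\bar\lambda\E|\nabla\phi|^2$. For antisymmetric $\Xi$, the derivative of $\E(\phi\mid O)$ along $e^{t\Xi}O$ is $\E\{\tr(\nabla\phi^\T B\Xi^\T)\mid O\}$. Its square is at most $n\bar\lambda|\Xi|^2\E(|\nabla\phi|^2\mid O)$. The Poincar\'e constant of $SO(p)$ is $O(1/p)$ \citep[Chapter 5]{Mec}, and the claim follows.

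Thus $\|\phi\|_2\le|\E\phi|+C\|\nabla\phi\|_2$ for functions of $(B,Z)$, where $\|\cdot\|_2$ is the usual $L^2$ norm. Iteration gives
\begin{equation}\label{eq:iter}
\|\phi\|_2\le\sum_{j\le D}C^j|\E\nabla^j\phi|+C^{D+1}\|\nabla^{D+1}\phi\|_2 .
\end{equation}

It suffices to treat scalar $f$. Let $\mathcal L_s=(\A+s)^{1/2}$ and $\bar f(x)=\E f(x+Z)$. The function $\bar f$ is smooth, and
\begin{equation}\label{eq:herm}
\|F^{[j]}\|_2^2=\E|\nabla^j\bar f(\mathcal L_sB)|^2/j! .
\end{equation}
Put $\kappa_j=\E\nabla^j\bar f(\mathcal L_sB)$, so that $|\kappa_j|\le\sqrt{j!}\|F\|_2$. There are unique polynomials $q_s$ and $q_0$ of degree at most $D$ with
\[
\E\nabla^jq_s(Y_s)=\E\nabla^jq_0(Y_0)=\kappa_j\qquad(j\le D),
\]
because these systems are triangular in the coefficients.

At $\mathcal L_sB$, the derivatives of $\bar f-\bar q_s$ of order at most $D$ have mean zero, and its derivative of order $D+1$ is that of $\bar f$. Apply \eqref{eq:iter} to each derivative, stopping at total order $D+1$. By \eqref{eq:herm}, $\|F-q_s(Y_s)\|_2\le C_D\|F^{>D}\|_2$.

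Finally, $\phi=q_s(Y_s)-q_0(Y_0)$ is a polynomial of degree at most $D$ in $(B,Z)$. The operator norm of $\mathcal L_s-\mathcal L_0$ is at most $\sqrt s$, so the chain rule gives $|\E\nabla^j\phi|\le C_D\sqrt s\,|\kappa_j|$. Another use of \eqref{eq:iter} completes the proof. \qed

\section{A one-matrix lemma}\label{sec:one}
Let the prior be regular. Put
\[
\mathsf B=n^{-1/2}\begin{pmatrix}0&B\\B^\T&0\end{pmatrix},
\]
and let $\mathcal D\cong\C^2$ be the algebra of matrices that are scalar on each diagonal block and zero elsewhere. We use two standard facts.

First, for independent matrices that are orthogonally invariant on both sides, these block matrices are asymptotically free over $\mathcal D$; see \citet{BG}, and \citet{CS} for the orthogonal group. Normalized traces converge in probability. In our setting all moments of the operator norms are bounded, so they also converge in every $L^q$.

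Second, let $\mathsf x,\mathsf y$ be free over $\mathcal D$. For large $z\in\mathcal D$ and $w=\E_{\mathcal D}(z-\mathsf x-\mathsf y)^{-1}$,
\begin{equation}\label{eq:sub}
\E\{(z-\mathsf x-\mathsf y)^{-1}\mid\mathsf x,\mathcal D\}=\{z-R_{\mathsf y}(w)-\mathsf x\}^{-1},
\end{equation}
where $R_{\mathsf y}$ is the $\mathcal D$-valued $R$-transform \citep{Voi}.

Let $\mathsf b,\mathsf b'$ be the limits of $\mathsf B,\mathsf B'$. Let $\mathsf H$ be the $L^2$ closure of the polynomials in $\mathsf b$ with coefficients in $\mathcal D$. Since $\rho\mathsf b+\mathsf b'$ has the distribution of $\mathsf b$, the formula
\[
t_\rho\phi=\E\{\phi(\rho\mathsf b+\mathsf b')\mid\mathsf b,\mathcal D\}
\]
defines a contraction of $\mathsf H$. It fixes $\mathcal D$ and preserves $\mathcal D^\perp$, and $t_0$ is the projection on $\mathcal D$.

\begin{lemma}\label{lem:one}
The family $t_\rho$ extends to a holomorphic family of contractions on a connected open set $\mathcal O$ with $[0,1)\subset\mathcal O\subset\{|\rho|<1\}$.
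\end{lemma}

\begin{proof}
\emph{Step 1: formulas.} Let $b$ be the upper right block of $\mathsf b$, and put $S_1=bb^*$ and $S_2=b^*b$. Let $\mu_i$ be the law of $S_i$ in its block, and $g_i(\zeta)=\int(\zeta-y)^{-1}d\mu_i(y)$. For $z$ in the upper half-plane $\C^+$ and $\zeta=z^2$, we have $\E_{\mathcal D}(z-\mathsf b)^{-1}=(w_1,w_2)$ with $w_i=zg_i(\zeta)\in\C^-$. Put $u=u(\zeta)=w_1w_2$, so that $u\notin[0,\infty)$. Define
\[
\Gamma(u)=uR_H(u),\qquad\Theta(u)=\frac{\{1+\Gamma(u)\}\{1+c\Gamma(u)\}}u,\qquad\Delta(u,y)=u\{\Theta(u)-y\}.
\]
The Mar\v cenko--Pastur equation \citep{Sil} reads $u=\int(1/g_1-x)^{-1}dH(x)$. Also $\zeta g_1-1=c(\zeta g_2-1)$. Hence
\begin{equation}\label{eq:mp}
\zeta g_1=1+c\Gamma(u),\qquad\zeta g_2=1+\Gamma(u),\qquad\zeta=\Theta(u),
\end{equation}
first for large $\zeta$, and then on $\C\setminus[0,\infty)$ by continuation. The same calculation for $z=(z_1,z_2)$ and $\zeta=z_1z_2$ shows that $R_{\mathsf b}(w)=(cw_2,w_1)R_H(w_1w_2)$. The formula for $\mathsf b'$ has $H_r$ in place of $H$. By \eqref{eq:sd},
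\begin{equation}\label{eq:xi}
\xi:=z-(cw_2,w_1)R_{H_r}(u)=\Bigl(\frac{1+c\Gamma(ru)}{w_1},\frac{1+\Gamma(ru)}{w_2}\Bigr).
\end{equation}
Set
\[
\Psi_1(u)=\frac{1+\Gamma(u)}{\Delta(u,S_1)},\qquad\Psi_2(u)=\frac{1+c\Gamma(u)}{\Delta(u,S_2)},\qquad\Psi_3(u)=b\,\Delta(u,S_2)^{-1}.
\]
For large $\zeta$, the blocks of \eqref{eq:sub} are
\begin{equation}\label{eq:t}
t_\rho(\zeta-S_i)^{-1}=g_i(\zeta)\Psi_i(ru),\qquad t_\rho\{b(\zeta-S_2)^{-1}\}=\rho u\Psi_3(ru).
\end{equation}
The fourth block is analogous to the third. Thus $t_\rho$ sends $\Psi_i(u)$ to $\Psi_i(ru)$, with an extra factor $\rho$ for $i=3$. In particular $t_\rho t_{\rho'}=t_{\rho\rho'}$.

Let $U=u(\C\setminus[0,\infty))$. In the next two steps we show that $\overline U$ is compact, and that each $\Psi_i$ is holomorphic in operator norm near $r\overline U$ for every $r\in[0,1)$.

\emph{Step 2: non-real points.} For $x\ge0$, the number $w_2/(1-xu)=(1/w_2-xw_1)^{-1}$ lies in $\C^-$, and so does $w_1/(1-xu)$. The parameters of $H_r$ are nonnegative. Hence \eqref{eq:xi} gives
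\begin{equation}\label{eq:im}
\im\xi_1\ge c(1-r)\omega|\im w_2|,\qquad\im\xi_2\ge(1-r)\omega|\im w_1| .
\end{equation}
For $r=0$ we have $\xi_i=1/w_i$, and multiplying the inequalities gives $|u|^2\le1/(c\omega^2)$. For $r>0$ we get
\begin{equation}\label{eq:star}
\Theta(ru)=\xi_1\xi_2/r\notin[0,\infty)\qquad(u\in U).
\end{equation}

Now let $u\in\overline U$ be non-real. With $\xi$ given by the last expression in \eqref{eq:xi}, the inequalities \eqref{eq:im} are unchanged by $(w_1,w_2)\mapsto(\lambda w_1,w_2/\lambda)$, $\lambda>0$. We may therefore arrange $|w_1|=|w_2|$ and pass to a limit. At least one limiting $w_i$ is non-real, and the case $r=0$ of \eqref{eq:im} forces both to be. So \eqref{eq:star} holds for this $u$ as well. Hence $\Delta(ru,y)\ne0$ for all $y\ge0$, as required.

\emph{Step 3: real points.} On $(0,1/M)$ the function $\Theta$ is $1/u$ plus a power series with nonnegative coefficients, so $\Theta''>0$. We take $1/M=\infty$ if $k=0$. By regularity, $\Theta$ tends to infinity at both ends. Let $u_+$ be its minimizer.

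On the negative axis put $a(\vartheta)=-\Gamma(-e^\vartheta)$. Let $\lambda$ be the positive measure with $k(x)=\lambda([x,M])$ almost everywhere. Then
\[
a(\vartheta)=\omega e^\vartheta+\int\log(1+xe^\vartheta)\,d\lambda(x).
\]
So $a$ increases from $0$ to $\infty$, and $0<a''\le a'$. With $a_1=\min(1,1/c)$ and $a_2=\max(1,1/c)$,
\[
\Theta(-e^\vartheta)=c\,e^{-\vartheta}(a-a_1)(a_2-a).
\]
This has positive derivative while $a<a_1$. If $c=1$, it has a nondegenerate maximum, equal to zero, where $a=1$. If $c\ne1$, its first critical point has $a_1<a<a_2$, and $a'>a-a_1$ there. At that point the second derivative of its logarithm is
\[
\frac{a''}{a-a_1}-\frac{a'^2}{(a-a_1)^2}-\frac{a''}{a_2-a}-\frac{a'^2}{(a_2-a)^2}<0 .
\]
In both cases the negative critical point $u_-$ nearest to zero is a nondegenerate local maximum. Put $\zeta_\pm=\Theta(u_\pm)$, so that $\zeta_-\ge0$ and $\zeta_+>0$.

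Through each of $u_\pm$ passes an arc, perpendicular to the real axis, on which $\Theta$ is real and nonnegative. By \eqref{eq:star}, no segment from $0$ to a point of $U$ crosses these arcs. Hence $\overline U\cap\mathbb R\subset[u_-,u_+]$.

The map $\Theta$ takes $(u_-,u_+)\setminus\{0\}$ onto $\mathbb R\setminus[\zeta_-,\zeta_+]$ with nonzero derivative. Its local inverses continue $u(\zeta)$ across that set, with real values. By \eqref{eq:mp}, each $\mu_i$ is supported in $[\zeta_-,\zeta_+]$, apart from an atom at zero of $\mu_1$ if $c<1$ and of $\mu_2$ if $c>1$. For $u\in(u_-,u_+)$, the function $\Delta(u,\cdot)$ does not vanish on $[\zeta_-,\zeta_+]$. At the atom, the corresponding $\Psi_i$ equals $1/(1+c\Gamma)$ or $1/(1+\Gamma)$, which is holomorphic because $-\Gamma<a_2$. The function $\Psi_3$ vanishes on the kernel of $b$. This proves the assertion made after Step 1.

\emph{Step 4: boundedness.} By compactness, for $\rho$ in a complex neighbourhood of $[0,1)$, the maps $u\mapsto\Psi_i(\rho^2u)$ are holomorphic near $\overline U$. They are bounded and Lipschitz on $\overline U$, locally uniformly in $\rho$. For a polynomial $\phi$ and $i=1,2$, extend \eqref{eq:t} by
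\[
t_\rho\phi(S_i)=\frac1{2\pi\mathrm i}\oint\phi(\zeta)\chi(\zeta)\,d\zeta,\qquad\chi(\zeta)=g_i(\zeta)\Psi_i\{\rho^2u(\zeta)\}.
\]
From \eqref{eq:R}, $|\im\Gamma(u)|\ge\omega|\im u|$. So \eqref{eq:mp} gives $|\im u|\le C|\im(\zeta g_i)|$. Moreover $\zeta g_i$ is bounded, since $\overline U$ is compact and avoids $[1/M,\infty)$. Also $|\im\zeta||g_i|^2\le|\im g_i|$ by the Cauchy--Schwarz inequality. Hence $|g_i||\im u|\le C|\im g_i|$, and
\[
\|\chi(\zeta)-\chi(\bar\zeta)\|_\infty\le C|\im g_i(\zeta)| .
\]
Collapse the contour to height $\pm h$ around the support. Replacing $\phi(x\pm\mathrm ih)$ by $\phi(x)$ costs $O(h\log(1/h))$. Letting $h\to0$ gives $\|t_\rho\phi(S_i)\|_\infty\le C\int|\phi|\,d\mu_i$.

In the off-diagonal block the corresponding difference is at most $C|\im u|\le C|\im(\zeta g_2)|$. This gives $\|t_\rho\{b\phi(S_2)\}\|_\infty\le C\int|\phi(y)|\,y\,d\mu_2(y)$. Thus in each block $t_\rho$ is bounded from $L^2$ to $L^\infty$ of a finite measure, locally uniformly in $\rho$. It is therefore compact on $\mathsf H$ and holomorphic in operator norm.

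\emph{Step 5: contraction.} Suppose that $t_\rho$ has norm one on $\mathcal D^\perp$ for some $\rho\in(0,1)$. By compactness, $\|t_\rho\phi\|=1$ for a unit vector $\phi\in\mathcal D^\perp$. The semigroup property gives $\|t_{\rho'}\phi\|^2=1$ for $\rho'\in[\rho,1)$. This function is real analytic on $[0,1)$ and vanishes at zero, a contradiction. So the set where $t_\rho$ has norm less than one on $\mathcal D^\perp$ is an open neighbourhood of $[0,1)$. Intersect it with the unit disc, and let $\mathcal O$ be the component containing zero.
\end{proof}

\section{Proof of Proposition \ref{prop:an}}
Take $\mathcal O$ from Lemma \ref{lem:one}, and write $m=m_s$. Put $P_\rho\phi=\E\{\phi(B_\rho^*)\mid B\}$. This operator on $L^2(B)$ commutes with the action of $\mathbb G=O(n)\times O(p)$, and
\begin{equation}\label{eq:TP}
T_\rho m=\sum_j\rho^jP_\rho m^{[j]} .
\end{equation}
We show that $m$ lies close to a subspace on which $P_\rho$ acts asymptotically by tensor powers of $t_\rho$.

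\emph{Step 1: the subspace.} Starting from the largest, divide the singular values of $B$ into $L$ consecutive groups of size $\lfloor\min(n,p)/(L+1)\rfloor$, and leave the rest aside. Let $\Pi_l$ be the sum of $a_ib_i^\T$ over the pairs of unit singular vectors in group $l$. Let $\mathcal E_{L,J}$ consist of the functions of $(\Pi_1,\dots,\Pi_L)$ whose $\mathbb G$-isotypic components all have types occurring in $(\C^{n+p})^{\otimes2j}$ for some $j\le J$. The projection $Q$ on $\mathcal E_{L,J}$ is the product of a conditional expectation and an isotypic projection, and these commute. Apply it to each entry of $m$, with $Z$ fixed. We claim that
\begin{equation}\label{eq:tame}
\lim_{L,J\to\infty}\limsup_n\|m-Qm\|=0 .
\end{equation}

Since $s$ is a continuity point, Lemma \ref{lem:stab} has the following consequence. If $\widetilde B$ has the law of $B$, then $\limsup_n\|m(B,Z)-m(\widetilde B,Z)\|$ tends to zero with $\limsup_n\|B-\widetilde B\|$. We use this twice.

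First let $\widetilde B$ be a conditionally independent copy of $B$ given the $\Pi_l$. The singular value distribution of $B/\sqrt n$ converges, with all moments, to a compactly supported law. So $B$ is within $O(L^{-1/2})+o(1)$ of a deterministic linear combination of the $\Pi_l$, and so is $\widetilde B$. Thus
\[
2\|m-\E(m\mid\Pi_1,\dots,\Pi_L,Z)\|^2=\|m(B,Z)-m(\widetilde B,Z)\|^2
\]
has upper limit tending to zero as $L\to\infty$.

Next realize $B$ with the singular vectors of a standard Gaussian matrix $G$ and with independent singular values. Obtain $\widetilde B$ by replacing $G$ with $e^{-t}G+\sqrt{1-e^{-2t}}G'$. The limiting law of the $\min(n,p)$ singular values of $G/\sqrt n$ has no atoms. Hence $B$ is approximated in $\|\cdot\|$, to any accuracy as $n\to\infty$, by $G\psi(G^\T G/n)$ with a fixed polynomial $\psi$. It follows that $\limsup_n\|B-\widetilde B\|\to0$ as $t\to0$. If $m_{(j)}$ is the part of $m$ of Hermite degree $j$ in $G$, then
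\[
\|m(B,Z)-m(\widetilde B,Z)\|^2=2\sum_j(1-e^{-tj})\|m_{(j)}\|^2 .
\]
Taking $t=1/J$ shows that the degrees above $J$ are negligible as $J\to\infty$. Hermite polynomials of degree $j$ in $G$ have types occurring in $(\C^{n+p})^{\otimes2j}$. Since $G\mapsto B$ is equivariant, \eqref{eq:tame} follows.

\emph{Step 2: the operator bound.} We claim that, for fixed $L,J,\alpha$,
\begin{equation}\label{eq:op}
\limsup_n\Bigl\|\int P_\rho\,d\alpha(\rho)\Bigr\|_{\mathcal E_{L,J}\to L^2(B)}\le\|\alpha\|_* .
\end{equation}
By Schur orthogonality, an isotypic component is the tensor product of the dual of an irreducible representation $V$ with the space of equivariant $V$-valued functions. An operator commuting with $\mathbb G$ acts on the second factor only. It therefore suffices to prove the bound for equivariant functions $\Phi$ of $(\Pi_1,\dots,\Pi_L)$ with values in $(\C^{n+p})^{\otimes2j}$, $j\le J$. We give them the squared norm $(n+p)^{-j}\E|\Phi|^2$.

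The group $\mathbb G$ acts transitively on the possible values of $(\Pi_1,\dots,\Pi_L)$. The stabilizer is a product of $L+2$ orthogonal groups. By the first fundamental theorem of invariant theory \citep[Chapter 5]{GW}, $\Phi$ is a linear combination of the tensors
\begin{equation}\label{eq:basis}
\Phi_{\pi,X}=\bigotimes_{\ell\in\pi}X_\ell .
\end{equation}
Here $\pi$ is a pairing of the $2j$ indices, and $X_\ell$ is an $(n+p)\times(n+p)$ matrix placed on the pair $\ell$. Each $X_\ell$ is one of $\Pi_l$, $\Pi_l^\T$, $\Pi_l\Pi_l^\T$, $\Pi_l^\T\Pi_l$, $\mathrm I-\sum_l\Pi_l\Pi_l^\T$ or $\mathrm I-\sum_l\Pi_l^\T\Pi_l$, in the appropriate block.

The limiting law of the singular values of $B/\sqrt n$ has no atoms \citep{SC}. So each of these matrices is approximated, in normalized Hilbert--Schmidt norm, by fixed polynomials in $\mathsf B$ over $\mathcal D$. It thus defines an element $x_\ell$ of $\mathsf H$. Distinct choices give orthogonal nonzero elements. The matrices $B_\rho^*$ and $B_\rho$ have the same $\Pi_l$, so $P_\rho\Phi=\E\{\Phi(B_\rho)\mid B\}$. We claim that
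\begin{equation}\label{eq:gram}
\langle P_\rho\Phi_{\pi,X},P_{\rho'}\Phi_{\pi',X'}\rangle\to\mathbf 1_{\pi=\pi'}\prod_{\ell\in\pi}\langle t_\rho x_\ell,t_{\rho'}x'_\ell\rangle .
\end{equation}

Indeed, the left side equals $\langle\Phi_{\pi,X}(B_\rho),\Phi_{\pi',X'}(B_{\rho'})\rangle$, with $B_\rho$ and $B_{\rho'}$ conditionally independent given $B$. By approximation we may take every factor to be a polynomial. The contraction is then a product of traces, one for each loop of $\pi\cup\pi'$. If $\pi\ne\pi'$ there are fewer than $j$ loops, and the normalized product tends to zero. If $\pi=\pi'$ there are $j$ normalized traces. The two added matrices and $\mathsf b$ are free over $\mathcal D$ in the limit. So each trace tends to the inner product of the two conditional expectations given $\mathsf b$ and $\mathcal D$. This proves \eqref{eq:gram}. The same formula holds with the operators omitted.

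The Gram matrix of the finitely many tensors \eqref{eq:basis} therefore has a positive definite limit. Consequently the upper limit of the norm in question is at most the norm of $\int t_\rho^{\otimes j}d\alpha(\rho)$. By Lemma \ref{lem:one}, each matrix element of $t_\rho^{\otimes j}$ between unit vectors is holomorphic and bounded by one on $\mathcal O$. This gives \eqref{eq:op}.

\emph{Step 3.} Apply \eqref{eq:op} to $\rho^j\alpha$ and to $Qm^{[j]}$ for each $j>d$. We have $\|\rho^j\alpha\|_*\le\|\rho^{d+1}\alpha\|_*$. The bound is uniform in $j$, because the total variation of $\rho^j\alpha$ tends to zero. Different Hermite degrees are orthogonal, and $\limsup_n\|m\|\le v$. By \eqref{eq:TP}, the proposition holds with $Qm$ in place of $m$. Now let $L,J\to\infty$ and use \eqref{eq:tame}. \qed

\section{Proof of Theorem \ref{thm:main}}
\subsection{Regular priors}
Fix $\epsilon\in(0,1)$. We first make choices that do not involve the design. Choose $\rho_0<1$ with $2v^2\sqrt{2(1-\rho_0)}\le\epsilon^2$. By Montel's theorem and the identity theorem, there is $D$ such that $|\psi(\rho_0)|\le\epsilon\sup_{\mathcal O}|\psi|$ for every bounded holomorphic $\psi$ with $\psi(0)=\dots=\psi^{(D)}(0)=0$. By the Hahn--Banach theorem, there are then constants $\gamma_j$ with
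\[
\Bigl|\psi(\rho_0)-\sum_{j\le D}\gamma_j\psi^{(j)}(0)\Bigr|\le\epsilon\sup_{\mathcal O}|\psi|
\]
for all bounded holomorphic $\psi$. Replace the derivatives by forward differences with a small step. These converge uniformly over $|\psi|\le1$, and $\rho^{D+1}\psi$ has vanishing derivatives at zero up to order $D$. We obtain a finitely supported $\alpha$ on $[0,1)$ with
\begin{equation}\label{eq:alpha}
\|\alpha-\delta_{\rho_0}\|_*\le2\epsilon,\qquad\|\rho^{D+1}\alpha\|_*\le\epsilon/C_D .
\end{equation}
Finally choose $s_0\in(0,1/2)$ with $C_D\sqrt{2s_0}\le\epsilon$.

Now take any sequence of designs, along any subsequence of dimensions. By Helly's theorem, $e$ converges pointwise along a further subsequence. Choose a continuity point $s\in(s_0,2s_0)$ of the limit, and write $m=m_s$ and $\mathcal L=(\A+s)^{1/2}$.

Apply Lemma \ref{lem:stab} to the pair $(B_\rho^*,B_\rho)$ with noise $Z_\rho$. By \eqref{eq:close}, $m(B_\rho^*,Z_\rho)$ is within $o(1)$ of a function of
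\[
\mathcal LB_\rho+Z_\rho=\rho Y_s+\mathcal LB'+\sqrt{1-r}\,Z' .
\]
Averaging over $(B',Z')$ shows that
\begin{equation}\label{eq:obs}
T_\rho m\text{ is within }o(1)\text{ of a function of }Y_s .
\end{equation}
Since $B-m$ is orthogonal to such functions,
\[
\langle T_\rho m,m\rangle=\langle m(B_\rho^*,Z_\rho),B\rangle+o(1)\ge\|m\|^2-\|m\|\,\|B_\rho^*-B\|+o(1).
\]
Also $\|T_\rho m\|\le\|m\|$. By \eqref{eq:close} and the choice of $\rho_0$, we get $\|T_{\rho_0}m-m\|\le\epsilon+o(1)$.

Let $F=\int T_\rho m\,d\alpha(\rho)$. Proposition \ref{prop:an} and \eqref{eq:alpha} give
\[
\|F-m\|\le(1+2v)\epsilon+o(1),\qquad\|F^{>D}\|\le v\epsilon/C_D+o(1).
\]
The real part of $F$ satisfies the same bounds. By \eqref{eq:obs}, it is within $o(1)$ of a function of $Y_s$. Lemma \ref{lem:deg} yields a polynomial $q$ of degree at most $D$ with $\|m-q(Y_0)\|\le C\epsilon+o(1)$, where $C$ depends only on $v$. Therefore
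\[
\Rk_D(\A)^{1/2}\le\Rk(\A+s_0)^{1/2}+C\epsilon+o(1).
\]
The sequence of designs was arbitrary, so this holds uniformly in $\A$. The risks are bounded and $\epsilon$ is arbitrary, so the theorem holds for regular priors.

\subsection{Removing the condition at $M$}
Suppose that the prior is regular except that $k\ne0$ and $k(M-)=0$, with $M$ chosen minimal. For $r=\rho^2<1$, put $k^\circ=k\mathbf 1_{[0,rM]}$. Let $B^\circ=\rho B+B'$, where the independent matrix $B'$ now has parameters $((1-r)\omega,\,k^\circ-k(\cdot/r))$. These are nonnegative. The prior of $B^\circ$ is regular, with parameters $(\omega,k^\circ)$. Denote its risks by $\Rk^\circ$ and $\Rk_D^\circ$.

Data for $B^\circ$ can be simulated as $\rho Y+\A^{1/2}B'+\sqrt{1-r}\,Z'$. Averaging a polynomial in these data over $(B',Z')$ gives a polynomial in $Y$ of no larger degree. Hence
\[
\Rk_D(\A)^{1/2}\le\Rk_D^\circ(\A)^{1/2}+\|B-B^\circ\|,\qquad\limsup_n\|B-B^\circ\|^2\le2(1-\rho)v^2 .
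\]
Next add to $B^\circ$ an independent matrix $B''$ with parameters $(0,k-k^\circ)$. This cannot decrease the Bayes risk, as one sees by revealing $B''$. The sum has the same limiting singular values as $B$. By matching singular vectors, the two can be coupled at distance $o(1)$. The first inequality of Lemma \ref{lem:stab} then gives $\Rk^\circ(\A+s)\le\Rk(\A+s/2)+o(1)$, uniformly in $\A$. Choose $\rho$ close to one and apply the theorem to $B^\circ$.

\subsection{Removing the Gaussian summand}
Let $B$ be as in the theorem. For $0<\tau\le1/\{2(\bar a+1)\}$, put $\widetilde B=B+\sqrt\tau G$ with an independent standard Gaussian $G$. The cases already treated apply to $\widetilde B$. We can realize the noise as $Z=\sqrt\tau\A^{1/2}G+(\mathrm I-\tau\A)^{1/2}\widetilde Z$. Then $Y$ is an experiment for $\widetilde B$ with design $\varphi(\A)$, where $\varphi(a)=a/(1-\tau a)$. We have $\varphi(\A)\preceq2\bar a$, and $\varphi(\A+s)\preceq\varphi(\A)+4s$ for $s\le1$. Since $\|\widetilde B-B\|=\sqrt\tau$,
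\[
\Rk_D(\A)^{1/2}\le\widetilde\Rk_D\{\varphi(\A)\}^{1/2}+\sqrt\tau,\qquad
\widetilde\Rk\{\varphi(\A)+4s\}^{1/2}\le\Rk(\A+s)^{1/2}+\sqrt\tau .
\]
Choose $\tau$ small and apply the theorem to $\widetilde B$. \qed

\section{Proofs of Section \ref{sec:est}}\label{sec:pf4}
In both constructions $V$ and $W$ are independent given $B$, and $V$ is an experiment with design $\A'=\A/(1+\eta^2)$. For fixed $s>0$ we have $\A'+s\succeq\A$ when $n$ is large. So Theorem \ref{thm:main} gives
\begin{equation}\label{eq:split}
\lim_{D\to\infty}\limsup_n\sup_\A\{\Rk_D(\A')-\Rk(\A)\}=0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:het}}
The risk of an equivariant estimator, and that of $\overline B_D$, is unchanged when $\Omega$ is rotated. We may therefore compute these risks under Assumption \ref{as:prior}. The posterior mean is then equivariant, so the infimum equals $\Rk(\A)$, where $\A$ multiplies group $l$ by $1/\tau_l$.

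Let $n_l$ be the size of group $l$. The best polynomial $q(V)$ of degree at most $D$ is unique, so it is equivariant under $\prod_lO(n_l)\times O(p)$. By the first fundamental theorem, its block $l$ is a combination of the matrices in \eqref{eq:span}, with coefficients that are polynomials in traces of products of $S_1,\dots,S_K$. Thus, for every value of $V$, that block lies in the span \eqref{eq:span}.

Given $(B,V)$, the matrix $W_l$ is $B_l$ plus white noise of variance $\tau_l(1+\eta^{-2})$. The conditional expected squared error of its projection is the squared distance of $B_l$ from the span, plus this variance times the dimension of the span. Hence $\|\overline B_D-B\|^2\le\Rk_D(\A')+O(n^{-3/2})$, and \eqref{eq:split} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:eb}}
Fix $D\ge1$, and consider spectra $\Lambda'$ with entries in $[0,n]$. For large $n$ the true $\Lambda$ is one of them. By Wick's formula and the Weingarten formula \citep{CS}, each moment of $(B,V)$ of order at most $2D$ is a polynomial in
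\[
\mathbf p(\Lambda')=(\tr\Lambda',\dots,\tr\Lambda'^D).
\]
Its degree is bounded. Its coefficients have size $n^{O(1)}$ and can be computed with $n^{O(1)}$ operations. So $q_{\Lambda'}$ is found by solving normal equations of polynomial size.

By \eqref{eq:herm}, $|\E\nabla^jq_{\Lambda'}(V)|\le\sqrt{j!}\,\|q_{\Lambda'}(V)\|_2=n^{O(1)}$ under $\Lambda'$. Back substitution shows that the coefficients of $q_{\Lambda'}$ have size $n^{O(1)}$. Hence there is $\kappa=\kappa(D)$ such that a change of at most $n^{-\kappa}$ in $\mathbf p$ changes the risk of each of these polynomials by $o(1)$, uniformly over designs.

We build a list whose vectors $\mathbf p$ form an $n^{-\kappa}$-net by adding one eigenvalue at a time. Extend each retained partial spectrum by each point of a grid of mesh $n^{-\kappa'}$ in $[0,n]$. Then retain one extension for each occupied cube of side $n^{-\kappa'}$ in the space of power sums. Every stage has polynomial size. The error after $p$ stages is $O(n^{D-\kappa'})$, so $\kappa'=\kappa+D+1$ suffices.

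Let $\Lambda'$ be a member of the list that approximates $\Lambda$ in this sense. It is optimal under its own prior, so under $\Lambda$ the risk of $q_{\Lambda'}$ is at most $\Rk_D(\A')+o(1)$. By \eqref{eq:pyth},
\begin{equation}\label{eq:cand}
\|q_{\Lambda'}(V)-\E(B\mid Y)\|^2\le\Rk_D(\A')-\Rk(\A)+o(1).
\end{equation}

Condition on $(B,V)$. Then $W=\nu+\sqrt{1+\eta^{-2}}\,G$, where $\nu=\A^{1/2}B$ and $G$ is standard Gaussian. Let $\nu_i$ be the fitted values of the candidates, with $\nu_0$ that of $\Lambda'$ and $\check\nu$ the selected one. Let $\Xi$ be the largest absolute inner product of $G$ with a unit vector in one of the directions $\nu_i-\nu_0$. The selection rule gives
\[
|\check\nu-\nu|^2\le|\nu_0-\nu|^2+2\sqrt{1+\eta^{-2}}\,\Xi\,|\check\nu-\nu_0| .
\]
By the triangle inequality, $|\check\nu-\nu|\le|\nu_0-\nu|+2\sqrt{1+\eta^{-2}}\,\Xi$. Since $\E\Xi^2=O(\log n)$,
\[
\|\A^{1/2}(\check B_D-B)\|\le\|\A^{1/2}\{q_{\Lambda'}(V)-B\}\|+o(1).
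\]
Square both sides and subtract the Bayes prediction risk. By \eqref{eq:cand},
\[
\bigl\|\A^{1/2}\{\check B_D-\E(B\mid Y)\}\bigr\|^2\le\bar a\{\Rk_D(\A')-\Rk(\A)\}+o(1).
\]
The limit in the theorem follows from \eqref{eq:split}. Its last assertion follows from \eqref{eq:pyth} after division by $\underline a$. \qed

\end{document}
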